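# Sharp error estimates for improper learning under entropy conditions in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a bounded function class whose entropy numbers in the uniform norm satisfy $\epsilon_n(W)\le Dn^{-r}$, $0<r<1/2$. Konyagin and Temlyakov proved that, for bounded outputs and with no assumption on the regression function, $m$ observations give an estimator whose error exceeds the best error in $W$ by $O(m^{-r})$. They showed that this order is optimal for estimators that belong to $W$.

We study arbitrary estimators. For general classes the order $m^{-r}$ remains optimal, and so does their order $m^{-1/2}\ln m$ at $r=1/2$. For convex classes the optimal worst-case order is $(m\ln m)^{-r}$, under any one of three conditions: the marginal measure is known; $m^{1+\varepsilon}$ unlabeled inputs are available; or $W$ is bounded in a Hölder space of some positive order. Under the last condition the estimator needs no information about the measure.

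## 1. Introduction

We work in the setting of [CS] and [KT]. Let $X\subset\mathbb R^d$ be compact, and let $\rho$ be a Borel probability measure on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho$. The error of a function $f$ is
$$\mathcal E(f):=\int (f(x)-y)^2\,d\rho=\mathcal E(f_\rho)+\|f-f_\rho\|^2_{L_2(\rho_X)}.$$
The data $z=((x_1,y_1),\dots,(x_m,y_m))$ are drawn independently from $\rho$, and $\mathcal E_z(f):=m^{-1}\sum_i(f(x_i)-y_i)^2$. For a compact set $W\subset\mathcal C:=\mathcal C(X)$, let $f_W$ and $f_{z,W}$ be minimizers over $W$ of $\mathcal E$ and $\mathcal E_z$ respectively. We measure an estimator $f_z$ by its excess error $\mathcal E(f_z)-\mathcal E(f_W)$. Nothing is assumed about $f_\rho$.

The entropy number $\epsilon_n(W)$ is the least radius for which $2^n$ balls of $\mathcal C$ centered in $W$ cover $W$. Our classes satisfy
$$\epsilon_n(W)\le Dn^{-r},\quad n=1,2,\dots,\qquad \|f\|_{\mathcal C}\le1,\quad f\in W. \tag{1.1}$$
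Put $\varphi_r(m):=m^{-r}$ for $r<1/2$, and $\varphi_{1/2}(m):=m^{-1/2}\ln m$. Theorem 2.4 of [KT] gives the following estimate.

**Theorem 1.1 [KT].** *Let $W$ satisfy (1.1) with $0<r\le1/2$. Then for every $\rho$ and $A\ge A_0(r,D)$*
$$\operatorname{Prob}\{\mathcal E(f_{z,W})-\mathcal E(f_W)\le A\varphi_r(m)\}\ge1-C\exp(-cA^2).$$

Proposition 2.2 of [KT] complements this with a lower bound of order $m^{-r}$ for *proper* estimators, that is, those with $f_z\in W$. We ask how much is gained by dropping this restriction.

For $r>1/2$ the answer is known. Proper estimators saturate at $m^{-1/2}$ [KT, Proposition 2.1], while arbitrary estimators attain $m^{-2r/(1+2r)}$ [RST]. For convex $W$ the empirical optimum already attains the latter order. In this range, therefore, leaving $W$ is a remedy for the lack of convexity; see [LBW], [A], [LRS].

For $r<1/2$, Rakhlin, Sridharan and Tsybakov [RST] worked with empirical $L_2$ entropy. They obtained the upper bound $m^{-r}$ and, for arbitrary estimators, the smaller lower bound $m^{-r/(1-r)}$. The lower bound in [LRS] requires the estimator to lie in a class of controlled complexity. The obstacle is that an arbitrary estimator may memorize the data, and in examples such as that of [KT] this gains much more than $m^{-r}$.

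Our first result closes this gap, and also the logarithmic gap at $r=1/2$. Call $W$ *uniformly Hölder* if, for some $\alpha>0$ and $K$, we have $|f(x)-f(x')|\le K|x-x'|^\alpha$ for all $f\in W$ and $x,x'\in X$. No relation between $\alpha$ and $r$ is required.

**Theorem 1.2.** *Let $0<r\le1/2$ and $D>0$. There is a uniformly Hölder class $W\subset\mathcal C[0,1]$ satisfying (1.1) with the following property. For every large $m$ and every estimator $f_z$ there is a measure $\rho$ with Lebesgue marginal such that*
$$\mathcal E(f_z)-\mathcal E(f_W)\ge c\,\varphi_r(m)$$
*both in expectation and with probability at least $1-Cm^{-1/2}$.*

The class in Theorem 1.2 is not convex. For $r<1/2$ it cannot be chosen convex, by our main theorem. We use the following conditions.

- **(A)** The marginal $\rho_X$ is known.
- **(B)** Besides $z$, we are given at least $m^{1+\varepsilon}$ independent unlabeled points from $\rho_X$, with $\varepsilon>0$ fixed.
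- **(C)** The class $W$ is uniformly Hölder. Nothing is known about $\rho$.

**Theorem 1.3.** *Let $W$ be convex and satisfy (1.1) with $0<r<1/2$. Assume one of (A), (B), (C). Then there is an estimator $f_z$ with values in $[-1,1]$ such that for every $\rho$ (with the given marginal in case (A)) and $m\ge2$*
$$\operatorname{Prob}\{\mathcal E(f_z)-\mathcal E(f_W)\le C(m\ln m)^{-r}\}\ge1-C\exp(-m^{c}).$$

This estimate is sharp in order.

**Theorem 1.4.** *Let $0<r<1/2$ and $D>0$. There is a convex uniformly Hölder class $W\subset\mathcal C[0,1]$ satisfying (1.1) for which the conclusion of Theorem 1.2 holds with $(m\ln m)^{-r}$ in place of $\varphi_r(m)$.*

Proper estimators gain nothing from convexity in the worst case (Proposition 2.1). Thus, for $0<r<1/2$ and under any one of (A), (B), (C), the optimal worst-case orders are as follows.

| | $f_z\in W$ | arbitrary $f_z$ |
|---|---|---|
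| all classes satisfying (1.1) | $m^{-r}$ | $m^{-r}$ |
| convex classes satisfying (1.1) | $m^{-r}$ | $(m\ln m)^{-r}$ |

This reverses the picture for $r>1/2$: leaving $W$ now improves the worst-case order only in the convex case. The uniform norm in (1.1) is essential, since the gain disappears under an $L_2$ entropy condition (Remark 2.1). A different advantage of improper estimators for convex classes was found in [VZ]. It concerns linear functions whose values can greatly exceed the outputs.

The idea of Theorem 1.3 is the following. The loss $m^{-r}$ arises because functions of size $m^{-r}$ can fit $m$ arbitrary signs. A function that fits the signs and is very small elsewhere singles out the sample points. In the uniform norm this costs about $\ln m$ bits per point, so such a function has size $O((m\ln m)^{-r})$. For convex classes, duality turns this into a dichotomy. Either a preliminary estimator already has the required accuracy, or its residuals can be predicted with a small advantage. In the second case a step out of $W$ gains more than the whole loss.

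We prove the lower bounds in Section 2. They use random codes, the second moment method for mixtures (see [IS]), and Maurey's empirical method [P]. In Section 3 we construct an auxiliary measure by averaging Bayesian predictive densities, as in [YB]. In Section 4 we prove Theorem 1.3. The duality step there is related to the construction of balancing weights in [HW]. The passage from a statistic to a predictor follows Cover's telescoping argument [C]; see also [RSS]. That weak prediction can require less data than accurate prediction goes back to [GKS].

We do not determine the order for convex classes when $r=1/2$. For $r<1/2$ with none of (A), (B), (C) assumed, we know only that it lies between $(m\ln m)^{-r}$ and $m^{-r}$. We make no claim about computational cost.

The positive constants $C,c$ may depend on $r$ and $D$, on $\varepsilon$ in case (B), and on $\alpha,K,X$ in case (C). We may assume throughout that $m$ is large. We often use the inequalities of Hoeffding, Azuma and McDiarmid (see [BLM]). They bound by $\exp(-2t^2/(Nb^2))$ the probability of a one-sided deviation $t$ from the mean in two situations: for a sum of $N$ martingale differences, each ranging conditionally over an interval of length $b$; and for a function of $N$ independent variables that changes by at most $b$ when one variable is changed.

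## 2. Lower estimates for $\mathcal E(f_z)-\mathcal E(f_W)$

In this section $X=[0,1]$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the Lebesgue measure. Estimators may be randomized. Since the marginals below are known, unlabeled points are a special case of randomization.

Let $\phi(t):=\max(0,1-|2t-1|)$ and $M_j:=2^{6j}$. A *function of level $j$* is a function
$$g(x)=\sum_{i=0}^{M_j-1}\pm\,\phi(M_jx-i).$$
It satisfies $\|g\|_{\mathcal C}=1$, $\|g\|_2^2=1/3$, and
$$|g(x)-g(x')|\le2M_j^\alpha|x-x'|^\alpha,\qquad 0<\alpha\le1. \tag{2.1}$$

**Lemma 2.1.** *There are sets $G_j$, $j\ge3$, each consisting of $2^{2^j}$ functions of level $j$, such that $|\langle g,g'\rangle|\le4^{-j}$ whenever $g\in G_j$, $g'\in G_k$, $k\le j$ and $g\ne g'$.*

*Proof.* Choose all signs independently and uniformly. Given $g'$, the product $\langle g,g'\rangle$ is a sum of $M_j$ independent symmetric terms bounded by $1/M_j$. It exceeds $4^{-j}$ in absolute value with probability at most $2\exp(-2^{2j-1})$. For a given $j$ there are at most $2^{2^{j+1}+1}$ pairs, and
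$$\sum_{j\ge3}2^{2^{j+1}+2}\exp(-2^{2j-1})<1.$$
Hence some choice satisfies all the inequalities. The chosen functions are distinct because $4^{-j}<1/3$. ∎

**Lemma 2.2.** *Let $I$ be a set of integers $j$ with $m^{3/4}\le2^j\le m$. Put $a_j:=\frac18(2^j/m)^{1/2}$ and let $0\le\delta_j\le a_j$ for $j\in I$. Suppose that $W$ contains all sums $\sum_{j\in I}\delta_jg_j$ with $g_j\in G_j$. Then for every estimator $f_z$ there are a measure $\rho$ with Lebesgue marginal and a random variable $\Gamma\ge0$ with $E\Gamma\le C/m$ such that*
$$\mathcal E(f_z)-\mathcal E(f_W)\ge\frac13\sum_{j\in I}a_j\delta_j-\Gamma.$$

*Proof.* Truncation to $[-1,1]$ does not increase the error, so we assume $|f_z|\le1$. Choose $g_j\in G_j$ independently and uniformly, and set
$$f:=\sum_{j\in I}a_jg_j,\qquad g:=\sum_{j\in I}\delta_jg_j.$$
We have $\sum a_j\le1/2$. Let $\rho_f$ be the measure under which $x$ is uniform and $y=\pm1$ has conditional mean $f(x)$. Since $g\in W$, Lemma 2.1 gives
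$$
\mathcal E(f_z)-\mathcal E(f_W)\ge 2\langle f,g\rangle-\|g\|_2^2-H
\ge\frac13\sum_{j\in I}a_j\delta_j-m^{-3/2}-H, \tag{2.2}
$$
where $H:=2\langle f,f_z\rangle-\|f_z\|_2^2$. It suffices to prove $EH_+\le C/m$, with the expectation taken over both $f$ and $z$. We may then fix a suitable $f$ and take $\Gamma:=H_++m^{-3/2}$.

Consider $2m$ observations. Let $P$ be the average over $f$ of $\rho_f^{2m}$, let $P_0:=\rho_0^{2m}$, and let $\Lambda:=dP/dP_0$. The density of $\rho_f$ with respect to $\rho_0$ is $1+yf(x)$. Hence, for an independent copy $f'$ of $f$,
$$E_{P_0}\Lambda^2=E(1+\langle f,f'\rangle)^{2m}\le E\exp(2m\langle f,f'\rangle).$$
By Lemma 2.1,
$$2m\langle f,f'\rangle\le2m^{-1/2}+\sum_{j\in I}\frac{2^j}{96}\,\mathbf 1\{g_j=g_j'\}.$$
Therefore, for large $m$,
$$E_{P_0}\Lambda^2\le e^{2/\sqrt m}\prod_{j\in I}\bigl(1+2^{-2^j}e^{2^j/96}\bigr)\le2. \tag{2.3}$$

Build $f_z$ from the first $m$ observations, and put
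$$Q:=\frac2m\sum_{i=m+1}^{2m}y_if_z(x_i)-\|f_z\|_2^2.$$
Given $f$ and $f_z$, the mean of $Q$ is $H$. Thus $EH_+\le E_PQ_+$.

Under $P_0$ the outputs are independent symmetric signs. The inequality $\cosh t\le1+t^2$, $|t|\le1$, gives $E_{P_0}e^{mQ/4}\le1$, and so $E_{P_0}e^{mQ_+/4}\le2$. By Jensen's inequality and (2.3),
$$\frac m4E_PQ_+\le\ln E_{P_0}e^{mQ_+/4}+E_P\ln\Lambda\le\ln2+\ln E_{P_0}\Lambda^2\le2\ln2.$$
The lemma follows. ∎

*Proof of Theorem 1.2.* Put $\delta_j:=c_02^{-jr}$ and
$$W:=\Bigl\{\sum_{j\ge3}\delta_jg_j:\ g_j\in G_j\cup\{0\}\Bigr\}.$$
The sums over $j\le J$ form a $C\delta_J$-net with at most $2^{2^{J+2}}$ elements. Hence (1.1) holds for small $c_0$. By (2.1), $W$ is uniformly Hölder of any order $\alpha<r/6$.

For $r<1/2$, apply Lemma 2.2 with the single index $j$ satisfying $m/2<2^j\le m$. Then $a_j\delta_j\asymp m^{-r}$.

For $r=1/2$, take all $j$ with $m^{3/4}\le2^j\le m$. There are at least $c\ln m$ such indices, and each has $a_j\delta_j=c_0m^{-1/2}/8$.

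In both cases $\delta_j\le a_j$ on $I$ for large $m$. This proves the bound in expectation. Markov's inequality for $\Gamma$ gives the bound in probability. ∎

*Proof of Theorem 1.4.* Put $K_j:=\operatorname{conv}(G_j\cup\{0\})$, $\delta_j:=c_0(j2^j)^{-r}$, and
$$W:=\Bigl\{\sum_{j\ge3}\delta_jg_j:\ g_j\in K_j\Bigr\}. \tag{2.4}$$
This class is compact, convex and uniformly Hölder. We estimate its entropy.

An element of $K_j$ is the mean of a random element of $G_j\cup\{0\}$. Approximate it by the average of $k$ independent copies. The uniform norm of the difference is attained at one of the $M_j$ peaks, so it exceeds $t$ with probability at most $2M_j\exp(-kt^2/2)$. This is less than one for some $k\le Cj/t^2$. Counting the possible averages, we see that $K_j$ has a $t$-net whose cardinality has logarithm at most
$$Cj2^jt^{-2},\qquad 0<t\le1. \tag{2.5}$$

Fix $J$ and put $\beta:=(1-2r)/4$. For $j\le J$ approximate $\delta_jK_j$ with accuracy $\delta_J2^{-\beta(J-j)}$, and discard the levels $j>J$. The total error is at most $C\delta_J$. By (2.5), the logarithm of the size of this net is at most
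$$C(J2^J)^{2r}\sum_{j\le J}(j2^j)^{1-2r}2^{2\beta(J-j)}\le CJ2^J.$$
Thus (1.1) holds for small $c_0$. Lemma 2.2 with the single index $m/2<2^j\le m$ gives $a_j\delta_j\asymp(m\ln m)^{-r}$, and we conclude as before. ∎

**Remark 2.1.** In $L_2(\mu)$, for any probability measure $\mu$, the averaging argument gives (2.5) without the factor $j$. Hence for $r<1/2$ the convex class (2.4) with $\delta_j=c_02^{-jr}$ has entropy numbers $O(n^{-r})$ in every $L_2(\mu)$, uniformly in $\mu$. Lemma 2.2 gives the lower bound $cm^{-r}$ for this class. So Theorem 1.3 fails under the entropy condition of [RST].

The next proposition adapts the argument of [KT, Proposition 2.2] to a convex class.

**Proposition 2.1.** *Let $0<r<1/2$ and $D>0$. There is a convex uniformly Hölder class $W$ satisfying (1.1) with the following property. For every large $m$ and every estimator $f_z\in W$ there is a measure $\rho$, with marginal depending only on $m$, such that $\mathcal E(f_z)-\mathcal E(f_W)\ge cm^{-r}$ with probability at least $1-4/m$.*

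*Proof.* Let $W$ consist of the functions
$$c_0\sum_{j\ge1}2^{-jr}\sum_{i=0}^{2^j-1}\theta_{ji}\,\phi(4^jx-2^j-i),\qquad|\theta_{ji}|\le1.$$
The summands have nonoverlapping supports, and $W$ is uniformly Hölder of order $r/2$. Quantizing the levels $j\le J$ with accuracy $c_02^{-Jr}$ takes $\sum_{j\le J}C2^j(1+J-j)\le C2^J$ bits. This gives (1.1) for small $c_0$.

Choose $j$ with $4m\le2^j<8m$, and put $\delta:=c_02^{-jr}$. Let $\rho_X$ be uniform on the $2^j$ peaks of this level, and let $y=\sigma(x)$, where the signs $\sigma(x)$ are independent and uniform. Then
$$\mathcal E(f_W)=(1-\delta)^2,\qquad \mathcal E(f_z)\ge1-2\int\sigma f_z\,d\rho_X.$$
The observed peaks contribute at most $\delta/4$ to the integral. Given $z$, the contribution of the other peaks has mean zero and variance at most $\delta^22^{-j}$. It is therefore at most $\delta/4$ with probability at least $1-4/m$. On this event the excess error is at least $\delta-\delta^2$. It remains to fix a suitable $\sigma$. ∎

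## 3. An auxiliary measure

From now on $W$ satisfies the assumptions of Theorem 1.3. Let $p:=1/r>2$. Put $b:=r/100$ in cases (A) and (C), and $b:=\min(r,\varepsilon)/100$ in case (B). Define
$$\delta:=(m\ln m)^{-r},\quad\lambda:=m^b,\quad h:=\lambda\delta,\quad\eta:=\lambda^{-2},\quad\tau:=\lambda^{-5/2}\delta,$$
$$V:=\{f-g:\ f,g\in W,\ \|f-g\|_{\mathcal C}\le h\}.$$
The set $V$ is compact, convex and symmetric. By (1.1), both $W$ and $W-W$ have $t$-nets of cardinality at most $\exp(Ct^{-p})$ for $0<t\le1$.

Since $W$ is equicontinuous, there is a Borel map $\pi$ of $X$ onto a finite set $X'\subset X$ such that
$$|f(x)-f(\pi x)|\le\delta,\qquad f\in W,\ x\in X. \tag{3.1}$$
In case (C) a partition into small cubes gives $\ln|X'|\le C\ln m$. This is our only use of (C).

Let $\mu$ be the image of $\rho_X$ under $\pi$. We write $\mu_k$ for the empirical measure of $k$ new independent points drawn from $\mu$. For a probability measure $\nu$ on $X'$, the symbols $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ refer to $L_2(\nu)$.

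We need a measure $\nu$ such that sets of small $\nu$-measure from a given family cannot capture much of a new sample.

**Lemma 3.1.** *Let $1\le R\le m^{1/10}$ be an integer, and let $\mathcal T$ be a family of subsets of $X'$ with $\emptyset\in\mathcal T$ and $\ln|\mathcal T|\le C_0R^{-2}m\ln m$. From $m$ inputs, together with the information provided by (A) or (B) in those cases, one can construct a probability measure $\nu$ on $X'$ such that, with probability at least $1-Ce^{-\sqrt m}$,*
$$E\max\{\mu_m(T):\ T\in\mathcal T,\ \nu(T)\le\eta^2\}\le C(R^{-1}+\lambda^{-1}). \tag{3.2}$$
*The expectation is over the new sample, and $C$ may also depend on $C_0$.*

*Proof.* Put $\ell:=\ln(1/\eta)=2b\ln m$.

*Case (A).* Take $\nu:=\mu$. If $\mu(T)\le\eta$, then $E\exp(\ell m\mu_m(T)/2)\le(1+\sqrt\eta)^m$. By Jensen's inequality,
$$E\max_{T\in\mathcal T,\ \mu(T)\le\eta}\mu_m(T)\le\frac{2(\ln|\mathcal T|+m\sqrt\eta)}{\ell m}, \tag{3.3}$$
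which implies (3.2).

*Case (B).* Let $\nu$ be the empirical measure of the unlabeled points, mapped to $X'$. If $\mu(T)>\eta$, then by Chernoff's inequality $\nu(T)\le\eta/2$ has probability at most $\exp(-\eta m^{1+\varepsilon}/8)$. We have $\eta\ge m^{-\varepsilon/2}$. Hence, with the required probability, $\nu(T)\le\eta^2$ implies $\mu(T)\le\eta$ for all $T\in\mathcal T$. Now apply (3.3).

*Case (C).* Divide the inputs into $R$ blocks of length $n:=\lfloor m/R\rfloor$. Let $\nu_1$ be uniform on $X'$. We construct $\nu_{k+1}$ from $\nu_k$ and the $k$-th block $x_1,\dots,x_n$.

Let $\mathcal T_k:=\{T\in\mathcal T:\nu_k(T)\le\eta\}$. For $T\in\mathcal T_k$ the function
$$q_T:=\frac{1+\eta^{-1/2}\mathbf 1_T}{1+\eta^{-1/2}\nu_k(T)}$$
is a probability density with respect to $\nu_k$. It satisfies
$$|\ln q_T|\le\ell,\qquad \ln q_T\ge\frac\ell2\mathbf 1_T-\sqrt\eta.$$
Define
$$u_i:=\frac{\sum_{T\in\mathcal T_k}q_T\prod_{l<i}q_T(x_l)}{\sum_{T\in\mathcal T_k}\prod_{l<i}q_T(x_l)},\qquad d\nu_{k+1}:=\Bigl(\frac1n\sum_{i=1}^nu_i\Bigr)d\nu_k.$$

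Let $\hat\sigma_k$ be the largest fraction of the block contained in one member of $\mathcal T_k$. Let $\sigma_k$ be its conditional mean given the earlier blocks. The product $\prod_iu_i(x_i)$ telescopes to $|\mathcal T_k|^{-1}\sum_T\prod_iq_T(x_i)$. Therefore
$$\frac1n\sum_{i=1}^n\ln u_i(x_i)\ge\frac\ell2\hat\sigma_k-\sqrt\eta-\frac{\ln|\mathcal T|}n. \tag{3.4}$$
Each $u_i$ is determined by the points preceding $x_i$, and $|\ln u_i|\le\ell$. By the inequalities of Azuma and McDiarmid, outside an event of probability $2\exp(-n/(2R^2))$,
$$\frac1n\sum_i\int\ln u_i\,d\mu\ge\frac1n\sum_i\ln u_i(x_i)-\frac\ell R,\qquad\hat\sigma_k\ge\sigma_k-\frac1R.$$
These inequalities hold for all blocks with the required probability. Together with (3.4) and the concavity of the logarithm, they give
$$\int\ln\frac{d\nu_{k+1}}{d\nu_k}\,d\mu\ge\frac\ell2\sigma_k-\sqrt\eta-\frac{C\ln m}R.$$
The sum of the left sides over $k\le R$ is at most $\ln|X'|\le C\ln m$, because $d\nu_{R+1}/d\nu_1\le|X'|$. Hence
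$$\frac1R\sum_{k=1}^R\sigma_k\le C(R^{-1}+\lambda^{-1}). \tag{3.5}$$

Set $\nu:=R^{-1}\sum_{k\le R}\nu_k$. If $T\in\mathcal T$ and $\nu(T)\le\eta^2$, then $T\in\mathcal T_k$ for all but at most $\eta R$ indices $k$. So the maximum in (3.2) is at most
$$\eta+\frac1R\sum_{k=1}^R\max_{T\in\mathcal T_k}\mu_m(T).$$
The measure $\mu_m$ is the average of the empirical measures of its subsamples of size $n$. Hence $E\max_{T\in\mathcal T_k}\mu_m(T)\le\sigma_k$, and (3.5) proves (3.2). ∎

For a given $\nu$ and a new sample of size $m$, put
$$Z_\nu:=\sup\Bigl\{\int|w|\,d\mu_m:\ w\in V,\ \|w\|_\nu\le\tau\Bigr\}.$$

**Lemma 3.2.** *From the data of Lemma 3.1 one can construct a probability measure $\nu$ such that $EZ_\nu\le C_1\delta$ with probability at least $1-C\exp(-m^{1/3})$.*

*Proof.* Let $t_j:=2^j\delta$ for $j=0,\dots,J$, where $J$ is the least index with $t_J\ge h$. Let $\mathcal T_j$ consist of $\emptyset$ and the sets $\{x\in X':|g(x)|>2t_j\}$, with $g$ running over a minimal $t_j$-net of $W-W$. Then
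$$\ln|\mathcal T_j|\le Ct_j^{-p}=C2^{-jp}m\ln m.$$
Apply Lemma 3.1 to $\mathcal T_j$ with $R_j:=\lfloor2^{jp/2}\rfloor$. This is allowed, since $R_j\le(2\lambda)^{p/2}\le m^{1/10}$. We use the same inputs for all $j$, and obtain measures $\nu^{(j)}$ that all satisfy (3.2) with the stated probability. Let $\nu$ be their average. Since $J+1\le\lambda$, we have $\nu^{(j)}\le\lambda\nu$.

Let $w\in V$ and $\|w\|_\nu\le\tau$. A net element within $t_j$ of $w$ gives a set $T_j\in\mathcal T_j$ with
$$\{|w|>3t_j\}\subset T_j\subset\{|w|>t_j\}.$$
By Chebyshev's inequality, $\nu^{(j)}(T_j)\le\lambda\tau^2/\delta^2=\eta^2$. On $X'$ we also have
$$|w|\le3\delta+3\sum_{j=0}^Jt_j\mathbf 1_{T_j}.$$
It follows from (3.2) that
$$EZ_\nu\le3\delta+C\delta\sum_{j=0}^J2^j\bigl(2^{-jp/2}+\lambda^{-1}\bigr)\le C_1\delta,$$
because $p>2$ and $2^J\le2\lambda$. ∎

## 4. Estimating $\mathcal E(f_z)-\mathcal E(f_W)$ for convex classes

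We keep the notation of Section 3. Let $\rho'$ be a distribution of pairs $(x,s)\in X'\times[-1,1]$ with marginal $\mu$. Later $s$ will be half the residual of a preliminary estimator. Let $\rho^*$ be the distribution on $X'\times\{-1,1\}$ with the same marginal and the same regression function. Put
$$\Delta:=\max_{g\in V}\int s\,g(x)\,d\rho',\qquad N:=2m,\qquad\gamma:=\lambda^{-16}.$$
For two sequences of pairs, $d(S,S')$ denotes the number of positions at which they differ.

We first construct a stable statistic that distinguishes the true outputs from random signs whenever $\Delta$ is large.

**Lemma 4.1.** *For every probability measure $\nu$ on $X'$ there is a function $\Theta$ on $(X'\times\{-1,1\})^N$, depending only on $V$, $\nu$ and $m$, with the following properties.*

1. *$|\Theta(S)-\Theta(S')|\le4(d(S,S')/N)^{1/2}$.*
2. *For any fixed inputs, the average of $\Theta$ over all signs is zero.*
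3. *If $\Delta\ge EZ_\nu+\delta$, then the mean of $\Theta$ under $(\rho^*)^N$ is at least $\gamma$.*

*Proof.* Let $\kappa:=h/\tau^2$. For a sequence $U=((x_i,s_i))_{i\le m}$, put $\Phi_U(w):=m^{-1}\sum_is_iw(x_i)$. Let $w_U$ maximize
$$\Phi_U(w)-\frac\kappa2\|w\|_\nu^2$$
over $V$. The maximizer is unique as an element of $L_2(\nu)$. Since $V$ is convex,
$$\Phi_U(g-w_U)\le\kappa\langle w_U,g-w_U\rangle_\nu,\qquad g\in V. \tag{4.1}$$
Split $S$ into halves $U_1,U_2$ and define
$$\Theta(S):=h^{-2}\langle w_{U_1},w_{U_2}\rangle_\nu.$$

Suppose that $U$ and $U'$ differ in $k$ positions. Add (4.1) for $U$ with $g=w_{U'}$ to the same inequality with the roles exchanged. This gives
$$\kappa\|w_U-w_{U'}\|_\nu^2\le(\Phi_U-\Phi_{U'})(w_U-w_{U'})\le4hk/m.$$
Since $\kappa h\ge1$, we obtain $\|w_U-w_{U'}\|_\nu\le2h\sqrt{k/m}$. Applying this to both halves and using $\|w_U\|_\nu\le h$ proves property 1.

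Since $V$ is symmetric, reversing all signs in $U$ replaces $w_U$ by $-w_U$ in $L_2(\nu)$. This proves property 2.

For property 3, let $U$ be drawn from $(\rho^*)^m$, and evaluate $Z_\nu$ on its inputs. We claim that
$$\Phi_U(w_U)-\kappa\|w_U\|_\nu^2\le Z_\nu.$$
If $\|w_U\|_\nu\le\tau$, this follows from the definition of $Z_\nu$. Otherwise the left side is at most $h-\kappa\tau^2=0$. Thus (4.1) yields
$$\Phi_U(g)\le\kappa\langle w_U,g\rangle_\nu+Z_\nu,\qquad g\in V.$$
Take expectations for the function $g$ attaining $\Delta$. We get $\Delta\le\kappa h\|Ew_U\|_\nu+EZ_\nu$. Under the assumption of property 3,
$$h^{-1}\|Ew_U\|_\nu\ge\frac\delta{\kappa h^2}=\frac{\delta\tau^2}{h^3}=\lambda^{-8}.$$
The two halves of $S$ are independent, so $E\Theta=h^{-2}\|Ew_U\|_\nu^2\ge\gamma$. ∎

Next we turn this statistic into a predictor.

**Lemma 4.2.** *Let $\Theta$ have properties 1 and 2. From $\Theta$ and $2N$ independent observations from $\rho'$ one can construct a function $\psi:X'\to[-1,1]$ with the following property. If the mean of $\Theta$ under $(\rho^*)^N$ is at least $\gamma$, then*
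$$\int s\,\psi(x)\,d\rho'\ge\gamma^2/32$$
*with probability at least $1-3\exp(-c\gamma^4N)$.*

*Proof.* Put $L:=16/\gamma$ and
$$F(S):=\min_{S'}\{\Theta(S')+Ld(S,S')/N\}.$$
Changing one pair changes $F$ by at most $L/N$. Since $4\sqrt t-Lt\le4/L$ for $t\ge0$, property 1 gives
$$\Theta-\gamma/4\le F\le\Theta.$$

Extend $F$ to outputs in $[-1,1]$ so that it is affine in each output. The extension is an average of the original values, so the bound $L/N$ is preserved. Its mean under $(\rho')^N$ equals its mean under $(\rho^*)^N$, which is at least $3\gamma/4$. By property 2, $F\le0$ when all outputs are zero.

Let $S=((x_i,s_i))_{i\le N}$ be the first $N$ observations, and let $x_1',\dots,x_N'$ be the inputs of the others. Define
$$F_j(x,s):=F\bigl((x_1,s_1),\dots,(x_{j-1},s_{j-1}),(x,s),(x'_{j+1},0),\dots,(x'_N,0)\bigr).$$
Then $F_j(x,s)=F_j(x,0)+s\psi_j(x)$ with $|\psi_j|\le L/(2N)$. We take
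$$\psi:=\frac2L\sum_{j=1}^N\psi_j.$$
By telescoping,
$$F(S)\le\sum_{j=1}^N\bigl(F_j(x_j,s_j)-F_j(x_j',0)\bigr)=\frac L2\int s\,\psi(x)\,d\rho'+\Sigma_1-\Sigma_2, \tag{4.2}$$
where
$$\Sigma_1:=\sum_j\Bigl(F_j(x_j,s_j)-\int F_j\,d\rho'\Bigr),\qquad\Sigma_2:=\sum_j\Bigl(F_j(x_j',0)-\int F_j(x,0)\,d\mu\Bigr).$$

The function $F_j$ depends only on the pairs $(x_i,s_i)$ with $i<j$ and the inputs $x_i'$ with $i>j$. Conditionally on all the $x_i'$, the sum $\Sigma_1$ is therefore a martingale in increasing $j$. Conditionally on $S$, the sum $\Sigma_2$ is a martingale in decreasing $j$. In both sums each term ranges over an interval of length $L/N$.

By the inequalities of McDiarmid and Azuma, each of the events
$$F(S)<\gamma/2,\qquad\Sigma_1>\gamma/8,\qquad\Sigma_2<-\gamma/8$$
has probability at most $\exp(-c\gamma^4N)$. Outside these events, (4.2) gives
$$\int s\,\psi(x)\,d\rho'\ge\frac\gamma{2L}=\frac{\gamma^2}{32}.$$
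∎

*Proof of Theorem 1.3.* Changing the sample size by a constant factor affects only the constants. We may thus assume that we have $7m$ observations, divided into parts of sizes $m$, $m$, $4m$ and $m$.

*The estimator.* Let $\mathcal G\subset W$ be an $h$-net with $\ln|\mathcal G|\le Ch^{-p}$. We proceed in four steps.

1. On the first part, let $f_1$ be the empirical optimum over $\mathcal G$.
2. On the second part, construct $\nu$ by Lemma 3.2, and form $\Theta$ by Lemma 4.1.
3. Replace each observation $(x,y)$ of the third part by $(\pi x,(y-f_1(x))/2)$. Given $f_1$, these pairs are independent; call their distribution $\rho'$. Construct $\psi$ by Lemma 4.2. Let $f_2$ be the truncation to $[-1,1]$ of $f_1+(\gamma^2/16)\,\psi\circ\pi$.
4. Let $f_z$ be whichever of $f_1,f_2$ has the smaller empirical error on the fourth part.

*The error of $f_1$.* Dudley's entropy bound (see [BLM]) gives
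$$E\max_{f\in\mathcal G}|\mathcal E(f)-\mathcal E_z(f)|\le\frac C{\sqrt m}\int_0^1\max(t,h)^{-p/2}\,dt\le C\delta\lambda^{1-p/2}\sqrt{\ln m}=o(\delta);$$
compare [KT, Corollary 2.3]. By McDiarmid's inequality, with probability at least $1-\exp(-cm\delta^2)$,
$$\mathcal E(f_1)\le\min_{f\in\mathcal G}\mathcal E(f)+\delta. \tag{4.3}$$
We condition on the first two parts, and assume that (4.3) holds and that $EZ_\nu\le C_1\delta$.

Choose $f_0\in\mathcal G$ with $\|f_W-f_0\|_{\mathcal C}\le h$, and put $g:=f_W-f_0\in V$. Then $\mathcal E(f_0)\le\mathcal E(f_W)+4h$. The function $f_W$ is the projection of $f_\rho$ onto the convex set $W$, so
$$\|f_1-f_W\|^2_{L_2(\rho_X)}\le\mathcal E(f_1)-\mathcal E(f_W)\le5h. \tag{4.4}$$
Consequently,
$$\mathcal E(f_0)-\mathcal E(f_W)=2\int(y-f_W)g\,d\rho+\int g^2\,d\rho_X\le2\int(y-f_1)g\,d\rho+2\sqrt5\,h^{3/2}+h^2.$$
By (3.1), $\int(y-f_1)g\,d\rho\le2\Delta+4\delta$. Also $h^{3/2}=o(\delta)$. With (4.3) we obtain
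$$\mathcal E(f_1)-\mathcal E(f_W)\le4\Delta+10\delta. \tag{4.5}$$

*The two cases.* If $\Delta<(C_1+1)\delta$, then (4.5) gives $\mathcal E(f_1)\le\mathcal E(f_W)+C\delta$.

If $\Delta\ge(C_1+1)\delta$, then Lemmas 4.1 and 4.2 apply. With probability at least $1-3\exp(-cm^{1-64b})$,
$$\int(y-f_1(x))\,\psi(\pi x)\,d\rho\ge\gamma^2/16.$$
Expanding the square and using $|\psi|\le1$ and (4.4), we get
$$\mathcal E(f_2)\le\mathcal E(f_1)-\frac{\gamma^4}{256}\le\mathcal E(f_W)+5m^{b-r}-\frac{m^{-64b}}{256}\le\mathcal E(f_W).$$
The last inequality holds for large $m$ because $65b<r$.

In both cases $\min(\mathcal E(f_1),\mathcal E(f_2))\le\mathcal E(f_W)+C\delta$. By Hoeffding's inequality, the choice made on the fourth part adds at most $\delta$, except with probability $4\exp(-cm\delta^2)$. Since $m\delta^2=m^{1-2r}(\ln m)^{-2r}$, the exceptional probabilities add up to at most $C\exp(-m^c)$. Theorem 1.3 is proved. ∎
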